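# Which Distributional Uncertainty Sets Preserve Polynomial Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mevissen, Ragnoli and Yu showed that a polynomial optimization problem stays polynomial when it is made robust against a ball of signed polynomial densities, or against a ball of histograms with the cost evaluated at bin midpoints. We determine when this is possible with true probability densities and exact expectations. We treat all law-invariant uncertainty sets, including all $\phi$-divergence balls, centred at a product of histograms. The robust counterpart has an exact polynomial reformulation for costs of every degree, with coefficients polynomial in the data, if and only if the set is equivalent to $\varepsilon$-contamination. Every other such set fails with two uncertain parameters. We also determine when such a reformulation can capture the robustness premium within a constant factor. For Kullback–Leibler and $\chi^2$ balls it cannot. Finally, for quartic costs and accuracy given in binary, we prove a trichotomy. The problem is NP-complete without robustness, $\Sigma_2^p$-complete for contamination at a positive rational level, and $\mathrm{NP}^{\mathrm{PP}}$-hard under Turing reductions for every law-invariant set that is not a contamination.

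## 1 Introduction

A polynomial optimization problem (POP) can be attacked with a convergent hierarchy of semidefinite relaxations [2]. It is therefore valuable to know which modelling steps turn a POP into another POP. Mevissen, Ragnoli and Yu [1] proposed that protection against errors in an estimated density is such a step, and that it leaves the complexity of the problem unchanged.

They established this for two modified models. In the first, the candidate densities are polynomials that may take negative values. In the second, there is one uncertain parameter and the integral is replaced by a midpoint sum. They observed that dropping constraints on the densities trades conservatism for tractability. This leaves a basic question: could a better choice of uncertainty set make the modifications unnecessary?

We answer this question for all *law-invariant* uncertainty sets around a product of histograms. These are the sets in which membership of a density depends only on the distribution of its likelihood ratio to the estimate. We assume no convexity, smoothness or computability.

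The answer is negative, with one exception. A set that preserves polynomial optimization must give a fixed weighted average of the nominal expectation and the classical worst case. One mechanism lies behind both the algebraic and the computational obstruction. A worst-case likelihood ratio is a nonnegative, monotone function of the cost, so it levels off along rare, very favourable outcomes. A nonconstant polynomial cannot do this.

Section 2 defines the model and Section 3 discusses earlier work. Section 4 classifies the sets that admit exact or constant-factor polynomial reformulations. Section 5 classifies their computational complexity. Section 6 applies the results to divergence balls and to the norm balls of [1]. The proofs of the numbered results are in Appendix A.

## 2 Problem statement

A *histogram* is a probability density on $\mathbb R$ that is constant on each of finitely many bounded bins and zero elsewhere. It is described by the endpoints and positive masses of its bins. The estimate $\widehat f$ of the density of $\xi\in\mathbb R^n$ is a product of $n$ histograms. We call $\widehat f$ *flat* if every factor is the indicator function of a union of intervals of total length one. Unmarked expectations are taken under $\widehat f$.

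A *rule* is a nonempty set $\mathcal L$ of probability laws on $[0,\infty)$ with mean one. It assigns to each estimate the uncertainty set

$$\mathfrak D(\widehat f)=\{\,r\widehat f:\ \text{the law of } r(\xi) \text{ under } \widehat f \text{ belongs to }\mathcal L\,\}.$$

Any radius is part of the rule. For a polynomial $h$ and a basic closed semialgebraic set $X$, the distributionally robust problem is

$$(\mathrm{DRO})\qquad V^\star=\min_{x\in X}\ \sup_{f\in\mathfrak D(\widehat f)}\ \mathbb E_f\,h(x,\xi).\tag{1}$$

Write $Z=h(x,\xi)$ and let $q$ denote quantile functions. Since $\widehat f$ has no atoms, $Z=q_Z(U)$ for a uniform variable $U$ on the same space. By the Hardy–Littlewood inequality [10], the inner supremum equals

$$\rho(Z)=\sup_{\mu\in\mathcal L}\int_0^1q_\mu(u)\,q_Z(u)\,\mathrm du.\tag{2}$$

This formula defines $\rho$ on all compactly supported laws. The *robustness premium* is $\pi(Z)=\rho(Z)-\mathbb EZ\ge0$. We call the rule a *contamination* of level $\varepsilon\in[0,1]$ if

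$$\rho(Z)=(1-\varepsilon)\,\mathbb EZ+\varepsilon\operatorname{ess\,sup}Z\quad\text{for all bounded }Z.\tag{3}$$

The constraint $r\ge1-\varepsilon$ gives such a rule. Level $0$ is nominal stochastic optimization, and level $1$ is classical robust optimization.

A *format* fixes the dimension $n$, the number of bins in each factor, and a degree bound. The *data* are the bin endpoints, the bin masses, and the coefficients of a polynomial cost $Z=p(\xi)$. A function of the data is *representable* if, in each format, it is the optimal value of a problem

$$\inf_y\ \{\,g_0(y,\text{data}) : g_j(y,\text{data})\ge0,\ j=1,\dots,J\,\}$$

with polynomials $g_j$. The size of this problem is unrestricted. If $\rho$ is representable, substituting the coefficients of $h(x,\cdot)$ turns (1) into a POP in $(x,y)$.

We use three standard facts [19].

- Sets and functions defined from semialgebraic ones by first-order formulas, including infima and limits, are semialgebraic.
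- Every semialgebraic set is a projection of a real algebraic set. Together with the first fact, this shows that representable means semialgebraic in each format.
- A semialgebraic function of one variable has a convergent Puiseux expansion at infinity. In particular, it is eventually zero or asymptotic to $as^\beta$, with $a\ne0$ and $\beta$ rational.

**Example 2.1** (Divergence balls). Let $\phi\ge0$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. The constraint $\mathbb E\phi(r)\le\varepsilon$ defines a rule. So does any intersection or union of such constraints.

**Example 2.2** (A transcendental optimum). Take the rule $r\le2$, the uniform density on $[0,1]^2$, and the cost $-\xi_1\xi_2$. The worst case puts $r=2$ on $\{\xi_1\xi_2\le t\}$, where $t(1-\log t)=1/2$. Its value is $-t(1-t)/2$. By Lindemann's theorem, $t$ and this value are transcendental.

## 3 The contribution in context

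Work following [1] has developed semidefinite methods for particular uncertainty sets. These include polynomial densities [3], moment sets [4], and Wasserstein balls [5, 6]. For a finitely supported estimate, many divergence balls have exact conic reformulations [7]. We ask the converse question of which sets allow a reformulation around a density estimate. We know of no earlier classification.

Law-invariant uncertainty sets correspond to law-invariant coherent risk measures, and (2) is a form of Kusuoka's representation [8, 9]. Our first theorem resembles characterizations in that literature, such as Ziegel's description of the elicitable coherent risk measures [20].

That integration can destroy algebraicity goes back to Newton [14]. Logarithmic terms in semialgebraic volumes are well understood [15]. Such facts settle individual examples. An arbitrary rule, however, has no integral formula and need not have a unique worst case. We must show that no supremum of the form (2), except (3), can cancel the logarithms.

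The closest complexity results show that volumes of knapsack polytopes, and expected positive parts of linear forms in uniform variables, are #P-hard [11, 12]. They concern specific functionals and cannot extend to all rules with linear costs. For example, the Kullback–Leibler problem with independent parameters and a linear cost reduces to a univariate convex minimization [13]. Our reduction borrows the masking idea of randomizing polynomials [16]. It also uses the Ehlich–Zeller and Rivlin–Cheney argument for polynomials bounded at integers, as in [17].

## 4 Polynomial reformulations around a histogram density estimate

### 4.1 Reformulating the DRO

**Theorem 4.1.** *For every rule, the following are equivalent.*

(i) *The worst-case expectation $\rho$ is representable.*

(ii) *It is representable when restricted to $n=2$ and flat estimates, for every degree and number of bins.*

(iii) *The rule is a contamination.*

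*Remark* 1. Dimension two is the smallest possible in (ii). The rule $r\le\Lambda$ has $\rho(Z)=\min_t\{t+\Lambda\mathbb E(Z-t)_+\}$. For $n=1$, the expectation is obtained by evaluating a polynomial antiderivative at bin endpoints and at roots of $p-t$. It is therefore semialgebraic.

*Remark* 2. The surviving rules give limited statistical protection. Suppose that (3) bounds the expectation of every polynomial under a compactly supported true density $f^*$. Approximating nonpositive continuous functions by polynomials gives $f^*\ge(1-\varepsilon)\widehat f$. If $f^*$ vanishes on an open part of a bin, this forces $\varepsilon=1$.

### 4.2 Approximation error

One may accept a reformulation that misjudges the premium by a bounded factor. We call the premium *approximable* if, in each format, there are a semialgebraic function $\widetilde\pi$ of the data and a constant $\kappa$ with $\pi\le\widetilde\pi\le\kappa\pi$.

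Let $\omega(u)$ be the worst-case probability of an event of nominal probability $u$.

**Theorem 4.2.** *The premium of a rule is approximable if and only if*

$$\lim_{u\downarrow0}\omega(u)>0\qquad\text{or}\qquad\sup_{0<u\le1}\omega(u)/u<\infty .$$

*If both conditions fail, approximation is impossible already for $n=2$, flat estimates with at most two bins per factor, and costs of degree at most seven.*

### 4.3 Signed densities

Nonnegativity is essential in Theorem 4.1. Consider all real-valued $r$ with $\mathbb Er=1$ and $\|r-1\|_{L_p(\widehat f)}\le\varepsilon$. By duality, the worst-case expectation is

$$\mathbb EZ+\varepsilon\min_{t\in\mathbb R}\|Z-t\|_{L_q(\widehat f)},\qquad 1/p+1/q=1.\tag{4}$$

**Proposition 4.3.** *Let $\varepsilon>0$ and $1<p\le\infty$. The function (4) is representable if and only if $q$ is an even integer.*

The success of the signed $L_2$ model in [1] thus depends both on the signs and on the exponent.

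## 5 Complexity under multivariate uncertainty

Fix a rule. An instance of $\mathrm{DRO}(\mathcal L)$ consists of a product of histograms, a polynomial $h(x,\xi)$ of degree at most four, and numbers $a<b$. All data are rational and written in binary, the dimensions are part of the input, and $X=[0,1]^m$. The task is to distinguish $V^\star\le a$ from $V^\star\ge b$. Either answer is allowed between the thresholds, and complexity classes are understood in this promise sense.

**Theorem 5.1.** *Every rule falls in exactly one of the following cases.*

(i) *It is a contamination of level $0$, and $\mathrm{DRO}(\mathcal L)$ is NP-complete.*

(ii) *It is a contamination of level $\varepsilon>0$, and $\mathrm{DRO}(\mathcal L)$ is $\Sigma_2^p$-hard. For rational $\varepsilon$, the problem is $\Sigma_2^p$-complete.*

(iii) *It is not a contamination, and $\mathrm{DRO}(\mathcal L)$ is $\mathrm{NP}^{\mathrm{PP}}$-hard under polynomial-time Turing reductions. Without decision variables, the problem is still #P-hard.*

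*All hardness statements hold for flat estimates.*

Consequently, unless the polynomial hierarchy collapses, the robust problem reduces in polynomial time to the nominal one only when its premium is identically zero. In case (iii), evaluating a single decision is hard for the entire hierarchy, by Toda's theorem [21].

*Remark* 3. The bound in (iii) is attained. For $r\le\Lambda$ with rational $\Lambda>1$, guess $x$ and the variable $t$ of Remark 1 on a fine grid. A #P oracle then evaluates a Riemann sum for the expectation. This places the problem in $\mathrm{NP}^{\mathrm{PP}}$.

## 6 Application to divergence and norm balls

Consider a divergence ball of positive radius. It allows any prescribed positive value of $r$ on a sufficiently rare event. Small values show that it is not a contamination of level below one. Large values show that $\omega(u)/u$ is unbounded.

If $\phi$ is superlinear, Jensen's inequality gives $u\phi(\omega(u)/u)\le\varepsilon$, so $\omega(0+)=0$. If $\phi$ grows at most linearly, a small fixed mass can be moved onto any event of positive probability, so $\omega(0+)>0$.

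This gives the following table. Radii are positive, and we exclude radii so large that $\rho=\operatorname{ess\,sup}$.

| Rule | Representable | Premium approximable | Quartic DRO |
|---|---|---|---|
| $r=1$ | yes | yes | NP-complete |
| $r\ge1-\varepsilon$, rational $\varepsilon>0$ | yes | yes | $\Sigma_2^p$-complete |
| $r\le\Lambda$ with $\Lambda>1$; $L_\infty$ | no | yes | $\mathrm{NP}^{\mathrm{PP}}$-hard |
| Total variation, Hellinger, Burg | no | yes | $\mathrm{NP}^{\mathrm{PP}}$-hard |
| Kullback–Leibler, $\chi^2$, $L_p$ with $1<p<\infty$ | no | no | $\mathrm{NP}^{\mathrm{PP}}$-hard |

Here $L_p$ denotes the rule $\|r-1\|_{L_p(\widehat f)}\le\varepsilon$. The set originally posed in [1, equation (3)] is a ball $\|f-\widehat f\|\le\varepsilon$ of probability densities. Take the Lebesgue $L_p$ norm and densities on the support of $\widehat f$. For flat estimates this ball coincides with the $L_p$ rule. The impossibility and hardness entries therefore apply to it.

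## 7 Discussion

Among law-invariant sets around products of histograms, contamination alone preserves polynomial optimization. Unless the polynomial hierarchy collapses, no set with a nonzero premium preserves its complexity. These results are consistent with the theorems of [1], and they explain why the original model had to be modified.

The scope has limits. Wasserstein and moment sets are not law-invariant, and explicitly listed atomic estimates are not covered. The degree at which Theorem 4.1 finds an obstruction depends on the rule. The gap exhibited in Theorem 4.2 grows only as a power of a logarithm. Theorem 5.1(iii) uses exponentially small masses and tolerances, so it does not exclude coarse approximation by sampling. We leave open whether the trichotomy holds for quadratic or cubic costs.

## A Proofs

Throughout, $U$ and $V$ are independent and uniform on $[0,1]$. We write $\lambda_I$ for the uniform law on an interval $I$, and $\asymp$ for equality up to positive constant factors. By (2), $|\rho(Z)-\rho(Z')|\le\|Z-Z'\|_\infty$.

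Consider the convex nondecreasing functions $G:[0,1]\to[0,1]$ with $G(0)=0$ and $G(1)=1$, where a jump at $1$ is allowed. With $G'$ the right derivative,

$$G(u)\le u,\qquad 0\le G'(u)\le1/(1-u).\tag{5}$$

These functions form a compact metrizable space under pointwise convergence. For a compactly supported law $P$ on $(-\infty,M]$ with distribution function $F$, put

$$\rho_G(P)=M-\int_{-\infty}^MG(F(t))\,\mathrm dt .$$

This does not depend on $M$, and it is affine and continuous in $G$. By Fubini's theorem, the integral in (2) is $\rho_G$ for $G(u)=\int_0^uq_\mu$. Let $\mathcal G$ be the closed convex hull of these functions for $\mu\in\mathcal L$. Then

$$\rho=\max_{G\in\mathcal G}\rho_G,\qquad\omega(u)=\max_{G\in\mathcal G}\,\bigl(1-G(1-u)\bigr).$$

Formula (3) corresponds to the function $G_\varepsilon$ that equals $(1-\varepsilon)u$ on $[0,1)$.

**Lemma A.1** (Mixtures). *Let $\mathcal F$ be a functional of laws that is continuous under uniform perturbations of the random variable. Suppose that it is representable for $n=2$ and flat estimates. Then, for fixed $J$ and $D$,*

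$$(w,p_1,\dots,p_J)\longmapsto\mathcal F\Bigl(\sum_{i=1}^Jw_i\,\mathrm{law}\,p_i(U,V)\Bigr)$$

*is semialgebraic in the probability vector $w$ and the polynomials $p_i$ of degree at most $D$. If $\mathcal F\ge0$ is only approximable, this map is within a constant factor of a semialgebraic function. Only formats with at most $J$ bins per factor and degree at most $(D+1)J+D-1$ are needed.*

*Proof.* Treating the faces of the simplex separately, we may assume all $w_i>0$. Hermite interpolation gives polynomials $e_i$ of degree less than $(D+1)J$ with $e_i(t)=\delta_{ij}+O(|t-j|^{D+1})$ near each $j\in\{1,\dots,J\}$.

For $s>1$, let $\xi_1$ be uniform on $\bigcup_i[si,si+w_i]$ and let $\xi_2$ be uniform on $[0,1]$. Take the cost

$$\sum_ie_i(\xi_1/s)\,p_i\bigl((\xi_1-si)/w_i,\ \xi_2\bigr).$$

On bin $j$, it differs uniformly by $O(1/s)$ from $p_j((\xi_1-sj)/w_j,\xi_2)$. Now take the upper limit, as $s\to\infty$, of the representing or approximating function. $\square$

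**Lemma A.2** (A test law). *Suppose that the rule is not a contamination. There are an integer $L$, a histogram law $P_0$ on $[-L,1]$ with unit bins and rational masses, and rational constants $0<c<1\le C$ and $R_0>L$ with the following property. For real $R\ge R_0$, let*

$$P_R=(1-R^{-2})P_0+R^{-2}\lambda_{[-R,0]}$$

*have distribution function $F_R$. Then $1-F_R(0)\ge1/C$. For each $G\in\mathcal G$, the function $\psi_G(y)=G'(F_R(-y))$ is nonincreasing on $[0,R]$ with values in $[0,C]$. Moreover,*

$$\rho_G(P_R)\ge\rho(P_R)-c/2\quad\Longrightarrow\quad\psi_G(2)-\psi_G(L)\ge c.\tag{6}$$

*Proof.* We first find a histogram law $P$ on $[0,1]$, with equal bins and positive rational masses, at which no maximizer in $\mathcal G$ has the form $G_\varepsilon$. If $\mathcal G$ contains no $G_\varepsilon$, any such histogram will do.

Otherwise take the largest $\varepsilon$ with $G_\varepsilon\in\mathcal G$. By assumption, some law satisfies $\rho>\rho_{G_\varepsilon}$. It is not a point mass, so we may normalize its essential infimum and supremum to $0$ and $1$. Approximate it weakly by histograms of the required kind. Its distribution function is below $1$ on $[0,1)$. Hence (5) and dominated convergence show that the values $\rho_G$ converge uniformly in $G$. The strict inequality therefore holds for some histogram $P$. Since $\rho_{G_\varepsilon}$ is nondecreasing in $\varepsilon$, this $P$ is as required.

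Next, there is a rational $c\in(0,1/4)$ such that, for $G\in\mathcal G$,

$$\rho_G(P)\ge\rho(P)-c\quad\Longrightarrow\quad G'(1-c)-G'(c)\ge c.\tag{7}$$

If not, counterexamples for $c=1/j$ have a convergent subsequence. Its limit is a maximizer that is linear on $[0,1)$, a contradiction.

Subdivide the bins equally until the top three have total mass at most $c/2$. Stretch and translate $P$ to a law $P_0$ with unit bins on $[-L,1]$. Stretching multiplies the differences $\rho-\rho_G$ by a factor of at least one, so (7) holds for $P_0$.

Put $C=2/P_0([0,1])$. For large $R$ we have $1-F_R(0)\ge1/C$, and (5) gives the bounds on $\psi_G$. It also bounds $|G(F_R)-G(F_0)|$ by $R^{-2}$ on $[-R,-L]$, by $CR^{-2}$ on $[-L,0]$, and by $1/(R^2-1)$ on $[0,1)$. Thus, for large $R$,

$$\sup_G|\rho_G(P_R)-\rho_G(P_0)|\le c/4,\qquad F_R(-L)\le c,\qquad F_R(-2)\ge1-c .$$

Now (6) follows from (7). $\square$

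With $R$ understood, define

$$\Phi_G(y)=\int_0^y\psi_G,\qquad\chi_G(y)=\Phi_G(y+1)-\Phi_G(y),\qquad\bar\chi_G(y)=\int_y^{y+1}\chi_G .$$

The last two functions are nonincreasing with values in $[0,C]$, on $[0,R-1]$ and $[0,R-2]$ respectively. For a signed measure $\nu$ on $[0,R]$ of total mass zero, let $P_R[\nu]$ be $P_R$ plus the image of $\nu$ under $y\mapsto-y$. Write $\|\nu\|$ for the total variation norm.

**Lemma A.3** (Linearization). *If $P_R[\nu]$ is a probability law and $\|\nu\|\le1/(2C)$, then for all $G\in\mathcal G$,*

$$\Bigl|\rho_G(P_R[\nu])-\rho_G(P_R)+\int\Phi_G\,\mathrm d\nu\Bigr|\le4CR^3\|\nu\|^2.\tag{8}$$

*Let $\mathcal G_R$ be the set of maximizers at $P_R$. For any $\nu$ such that $P_R[\tau\nu]$ is a probability law for small $\tau>0$, the map $G\mapsto\int\Phi_G\,\mathrm d\nu$ is continuous and affine, and*

$$\lim_{\tau\downarrow0}\frac{\rho(P_R)-\rho(P_R[\tau\nu])}{\tau}=\min_{G\in\mathcal G_R}\int\Phi_G\,\mathrm d\nu.\tag{9}$$

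*Proof.* The distribution function changes at $-y$ by $T(y)=\nu([y,R])$, and it is unchanged outside $[-R,0]$. Fubini's theorem gives $\int_0^R\psi_GT=\int\Phi_G\,\mathrm d\nu$.

Put $\eta=\|\nu\|$ and extend $G$ by zero to negative arguments. With $u=F_R(-y)$, convexity gives

$$0\le G(u+T)-G(u)-G'(u)T\le\eta\,\bigl(G'(u+\eta)-G'(u-\eta)\bigr).$$

The density of $P_R$ on $[-R,0]$ is at least $R^{-3}$. Changing variables from $y$ to $u$ bounds the integrated error by

$$R^3\eta\,\bigl(G(F_R(0)+\eta)-G(F_R(0)-\eta)\bigr)\le4CR^3\eta^2 .$$

This proves (8). Applied to $\tau\nu$, it shows that $G\mapsto\int\Phi_G\,\mathrm d\nu$ is a uniform limit of continuous affine maps. It also shows that the quotient in (9) equals

$$\min_{G\in\mathcal G}\Bigl\{\frac{\rho(P_R)-\rho_G(P_R)}{\tau}+\int\Phi_G\,\mathrm d\nu\Bigr\}+O(\tau).$$

As $\tau\downarrow0$, every limit point of minimizers lies in $\mathcal G_R$. This gives (9). $\square$

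*Proof of Theorem 4.1.* The expectation of a polynomial is a rational function of the data, and its maximum over the bins is semialgebraic. Hence (iii) implies (i), which implies (ii). Suppose that (ii) holds and (iii) fails. We construct a semialgebraic function of logarithmic growth.

**Step 1: a long range on which $\chi_G$ is almost constant.** Let $A$ be large and $R\ge A^2+2$. The signed measure $\gamma_y=\lambda_{[y+1,y+2]}-\lambda_{[y,y+1]}$ satisfies $\int\Phi_G\,\mathrm d\gamma_y=\bar\chi_G(y)$. Put $\nu_1=\gamma_{A-1}-\gamma_{A^2}$ and

$$v(A)=\inf_{R\ge A^2+2}\ \min_{G\in\mathcal G_R}\bigl(\bar\chi_G(A-1)-\bar\chi_G(A^2)\bigr)\ge0 .$$

For small $\tau$, the law $P_R[\tau\nu_1]$ is a mixture of a bounded number of uniform laws, with parameters semialgebraic in $(A,R,\tau)$. Lemma A.1 and (9) show that $v$ is semialgebraic.

Take a sequence with $A_{i+1}\ge A_i^2+1$. For any $J$, we can use one large $R$ and one $G\in\mathcal G_R$ for all $i\le J$. Monotonicity of $\bar\chi_G$ then gives $\sum_{i\le J}v(A_i)\le C$. Thus $v(A_i)\to0$. Since $v$ is semialgebraic, there is $\delta>0$ with $v(A)<A^{-\delta}$ for all large $A$. Fix an integer $k>2/\delta$.

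**Step 2: a semialgebraic set of worst cases.** Let $Y_1=A^2U^k$ and $Y_2=A^2(UV)^k$. Let $\nu_2=\gamma_{A^2}$, and let $\nu_3,\dots,\nu_6$ be the four measures

$$\mathrm{law}(Y_i+a)-\lambda_{[0,R]},\qquad i\in\{1,2\},\ a\in\{0,1\}.$$

The set

$$K_{A,R}=\Bigl\{\Bigl(\int\Phi_G\,\mathrm d\nu_j\Bigr)_{j=1}^6:\ G\in\mathcal G_R\Bigr\}$$

is compact and convex.

For $w\in\mathbb R_+^6$ and small $\tau$, the negative terms of $\tau\sum_jw_j\nu_j$ are absorbed by the uniform component of $P_R$. Hence $P_R[\tau\sum_jw_j\nu_j]$ is a mixture covered by Lemma A.1. By (9), $\min_{z\in K_{A,R}}w\cdot z$ is semialgebraic in $(A,R,w)$.

By separation, these minima determine $K_{A,R}+\mathbb R_+^6$, which is therefore a semialgebraic family. So is the family $K^{\min}_{A,R}$ of its coordinatewise minimal points. These points belong to $K_{A,R}$. By compactness, every point of $K_{A,R}$ lies coordinatewise above one of them.

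Step 1 now shows that, for all large $A$, the set

$$E_A=\{z:\ z\in K^{\min}_{A,R}\text{ for some }R\ge A^2+2,\ \ z_1\le A^{-\delta}\}$$

is nonempty. This family is semialgebraic too.

**Step 3: the logarithm.** Let $z\in E_A$ come from $G\in\mathcal G_R$, and put $e(y)=\chi_G(y)-\bar\chi_G(A^2)$. By monotonicity and (6),

$$0\le e\le C\ \text{ on }[0,A^2],\qquad e\ge c\ \text{ on }[0,1],\qquad e\le A^{-\delta}\ \text{ on }[A,A^2].$$

The numbers $M_i=\mathbb E\,e(Y_i)$ are fixed linear combinations of the coordinates of $z$. Since $UV$ has density $\log(1/u)$,

$$M_1=\int_0^1e(A^2u^k)\,\mathrm du,\qquad M_2=\int_0^1e(A^2u^k)\log(1/u)\,\mathrm du .$$

Put $\alpha=A^{-1/k}$. The range $u\le\alpha^2$ gives $M_1\ge c\alpha^2$. The range $u\ge\alpha$ contributes at most $A^{-\delta}$ to $M_1$. For large $A$ this is at most $M_1/2$, because $k>2/\delta$. Therefore

$$M_2\ge\tfrac12M_1\log(1/\alpha).$$

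In the other direction,

$$M_2\le M_1\log(1/\alpha^2)+C\int_0^{\alpha^2}\log(\alpha^2/u)\,\mathrm du\le M_1\bigl(2\log(1/\alpha)+C/c\bigr).$$

Thus the semialgebraic function $A\mapsto\inf_{z\in E_A}M_2/M_1$ is $\asymp\log A$. This is impossible. $\square$

*Proof of Theorem 4.2.* Suppose first that $\omega(0+)=\varepsilon>0$. For each $u\in(0,1)$, some $G\in\mathcal G$ has $G(1-u)\le1-\varepsilon$. By convexity, any limit point of these functions as $u\downarrow0$ lies below $G_\varepsilon$. Hence

$$\varepsilon\,(\operatorname{ess\,sup}Z-\mathbb EZ)\le\pi(Z)\le\operatorname{ess\,sup}Z-\mathbb EZ,$$

and the right side is semialgebraic.

Suppose next that $\omega(u)\le\Lambda u$. We have

$$\pi(Z)=\max_{G\in\mathcal G}\int\bigl(F-G(F)\bigr)\,\mathrm dt,\qquad u-G(u)\le\Lambda\min(u,1-u).$$

If $\mathcal G$ contains only the identity, then $\pi=0$. Otherwise, concavity of $u-G(u)$ gives a lower bound $\kappa_0\min(u,1-u)$ for some $G\in\mathcal G$ and $\kappa_0>0$. The integral of $\min(F,1-F)$ is the mean absolute deviation from a median. Thus $\pi(Z)\asymp\mathbb E|Z-\mathbb EZ|$.

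On a box, the normalized $L_1$ and $L_2$ norms of a polynomial are equivalent, with constants depending only on dimension and degree. Summing over the product bins $B$ gives the semialgebraic approximation

$$\pi(Z)\asymp\sum_B\mathbb P(B)\,\mathbb E\bigl[(Z-\mathbb EZ)^2\mid B\bigr]^{1/2}.$$

Finally, suppose that both conditions fail and that $\pi$ is approximable in the stated formats. We apply Lemma A.1 with $J=D=2$. The ratio $\omega(u)/u$ is nonincreasing, so it tends to infinity as $u\downarrow0$. A Bernoulli variable of mean $u$ has premium $\omega(u)-u$. It follows that $\omega(u)\asymp u^\beta$ near zero, with $0<\beta<1$.

Choose an integer $a>(1+\beta)/(1-\beta)$ and put $\eta=s^{-a}$. Let $Z_s$ equal $1-sUV$ with probability $\eta$, and $0$ otherwise. As $s\to\infty$,

$$\mathbb P(Z_s>1/2)\asymp\mathbb P(Z_s>0)\asymp\eta\,s^{-1}\log s .$$

The negative half-line contributes at most $\eta s$ to the integral defining $\rho_G(Z_s)$. Hence

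$$\tfrac12\,\omega\bigl(\mathbb P(Z_s>1/2)\bigr)-\eta s\le\rho(Z_s)\le\omega\bigl(\mathbb P(Z_s>0)\bigr).$$

Also $|\mathbb EZ_s|\le\eta s$, and the choice of $a$ makes $\eta s$ negligible. Thus

$$\pi(Z_s)\asymp s^{-(a+1)\beta}(\log s)^\beta .$$

No semialgebraic function has this order. $\square$

*Proof of Proposition 4.3.* If $q$ is even, $\mathbb E(Z-t)^q$ is rational in the data and $t$, so (4) is semialgebraic.

Conversely, suppose that (4) is representable. Its value on the equal mixture of the laws of $Z$ and $-Z$ is $\varepsilon\|Z\|_q$. By Lemma A.1 with Bernoulli $Z$, the function $u^{1/q}$ is semialgebraic, so $q$ is rational. Taking $Z=sUV-1$ then shows that

$$I(s)=s\,\mathbb E|sUV-1|^q=\int_0^s|v-1|^q\log(s/v)\,\mathrm dv$$

is semialgebraic. For $s>1$,

$$(q+1)\,sI'(s)=1+(s-1)^{q+1}.$$

Termwise differentiation shows that the Puiseux expansion of $sI'(s)$ at infinity has no constant term. On the right, the constant term is $1$ if $q$ is not an integer, and $1+(-1)^{q+1}$ if it is. Hence $q$ is even. $\square$

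*Proof of Theorem 5.1.* We begin with three reductions used throughout.

- We may use Boolean decisions. If $\Lambda$ is an $\ell_1$-Lipschitz constant of $h$ in $x$, add $2\Lambda\sum_ix_i(1-x_i)$ to the cost. Rounding to a nearest vertex then does not increase the objective.
- We may use independent, finitely supported, integer-valued parameters. A parameter with values $a_i$ and rational masses $w_i$ is replaced by $\xi/s$, where $\xi$ is uniform on $\bigcup_i[sa_i,sa_i+w_i]$. This histogram is flat. An integer $s$ of polynomial bit length makes the error smaller than any prescribed tolerance of polynomial bit length.
- Bisection with an oracle for $\mathrm{DRO}(\mathcal L)$ computes $V^\star$ to any such tolerance.

(i) The polynomial $x\mapsto\mathbb Eh(x,\xi)$ is computable in polynomial time. Guessing $x$ on a fine grid gives membership in NP. Maximum cut gives hardness.

(ii) For rational $\varepsilon$, guess $x$ on a fine grid. Then check that $(1-\varepsilon)\mathbb Eh(x,\xi)+\varepsilon h(x,z)<(a+b)/2$ for all $z$ on a fine grid in the support. This gives membership in $\Sigma_2^p$.

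For hardness, take the $\Sigma_2^p$-complete question of whether some $x$ makes a 3-CNF formula in $(x,z)$ unsatisfiable in $z$ [22]. Let $W(x,z)$ be the cubic polynomial counting violated clauses. Use uniform bits $z$, a very rare Bernoulli variable $B$, and the cost $B(1-W(x,z))$. Its mean is negligible. Its maximum is $1$ if the formula is satisfiable at $x$, and $0$ otherwise. Thus $V^\star$ is close to $0$ on yes-instances and close to $\varepsilon$ on no-instances.

(iii) Let $\Gamma(x,w)$ be a Boolean circuit, and let $N(x)$ count the accepted $w$. Deciding whether $\min_xN(x)\le T$ for a given integer $T$ is $\mathrm{NP}^{\mathrm{PP}}$-hard, because it contains E-MAJSAT [18] after negating the circuit. We may assume that $T$ is nonnegative and less than the number of possible $w$. The finitely many rational numbers in Lemma A.2 are built into the reduction.

**Step 1: a cubic whose law depends only on the count.** Write $\Gamma$ with AND gates and negated wires. Choose $w$, and one additional bit for each gate, independently and uniformly. A gate with input literals $g_1,g_2$ and output bit $g$ is correct exactly when

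$$g(1-g_1),\qquad g(1-g_2),\qquad g_1g_2+g-g_1g-g_2g$$

all vanish. Each expression takes values in $\{0,1\}$. Adding the indicator that the output is false gives quadratics $e_1,\dots,e_p$, where we may assume $p\ge2$. All of them vanish with probability $\theta=\theta_1N(x)$. Here $\theta_1=2^{-t}$, and $t$ is the number of random bits chosen so far.

Take further independent uniform signs $\sigma_i,\sigma_i',\sigma_i''$, with indices modulo $p$. Define $\ell=2p$ cubic polynomials

$$y_i=(1-e_i)\sigma_i+e_i\sigma_i'',\qquad y_{p+i}=\sigma_i\sigma_i'\sigma_{i+1}'.$$

If all $e_i$ vanish, $y$ is uniform among the sign vectors with product one. Otherwise at least one coordinate of such a vector is replaced by a fresh sign, so $y$ is uniform on $\{-1,1\}^\ell$. The cubic $S=\sum_i(1-y_i)/2$ therefore satisfies

$$\mathbb P(S=i)=2^{-\ell}\binom\ell i\bigl(1+(-1)^i\theta\bigr).\tag{10}$$

Negating $y_1$ replaces $\theta$ by $-\theta$.

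**Step 2: a finite difference that is not too small.** Choose an integer $R=O(\ell^2)$ with $R\ge R_0$ and $R-2>16CL\ell^2/c$. Put $\gamma=c\,2^{-R-2}$, and let $\Delta$ be the forward difference operator. We claim that every $G$ satisfying the hypothesis of (6) has

$$|\Delta^{\ell-1}\bar\chi_G(j)|\ge\gamma\quad\text{for some integer }0\le j\le R-\ell-1.\tag{11}$$

Suppose not. Let $Q$ be the polynomial of degree at most $\ell-2$ that interpolates $\bar\chi_G$ at $0,\dots,\ell-2$. Repeated summation gives

$$|Q(i)-\bar\chi_G(i)|\le\gamma\binom i{\ell-1}\le c/4,\qquad i=0,\dots,R-2 .$$

By (6), $\bar\chi_G(0)-\bar\chi_G(L)\ge c$. Hence $D=\max_{[0,R-2]}|Q'|\ge c/(2L)$. Also $|Q|\le2C+D/2$ on $[0,R-2]$. Markov's inequality for polynomials gives

$$D\le\frac{2\ell^2}{R-2}\,(2C+D/2).$$

Thus $D\le8C\ell^2/(R-2)<c/(2L)$, a contradiction.

**Step 3: the robust value detects the count.** For $\theta\in[-1,1]$, let $\mu_{j,\theta}$ be the law of $j+S+U$, where $S$ has law (10) and is independent of $U$. Put

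$$\nu=\sum_{i=0}^{R-\ell-1}\bigl(\mu_{i,0}-\lambda_{[0,R]}\bigr),\qquad P_{j,\theta}=P_R\bigl[\tau(\nu+\mu_{j,\theta}-\mu_{j,0})\bigr].$$

For rational $0<\tau\le R^{-3}$, the measure $P_{j,\theta}$ is the law of

$$(1-B)Z_j-B(j+S)-U.\tag{12}$$

Here $B$ is Bernoulli with mean $\tau$, the variable $Z_j$ has an explicit rational law on the integers that does not depend on $\theta$, and $B,Z_j,S,U$ are independent. Indeed, removing the reflected component $\tau\mu_{j,\theta}$ leaves a nonnegative measure of mass $1-\tau$ whose density is constant on unit bins. With the cubic $S$ of Step 1, the cost (12) is quartic.

Since $\ell$ is even, (10) gives

$$\int\Phi_G\,\mathrm d(\mu_{j,\theta}-\mu_{j,0})=\theta\,2^{-\ell}\Delta^{\ell-1}\bar\chi_G(j).$$

Put $a_G=\rho_G(P_R)-\tau\int\Phi_G\,\mathrm d\nu$, which does not depend on $j$. Define the convex function

$$H_j(\theta)=\max_{G\in\mathcal G}\bigl\{a_G-\tau\theta\,2^{-\ell}\Delta^{\ell-1}\bar\chi_G(j)\bigr\}.$$

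The perturbation has norm at most $2R\tau$. For $\tau\le1/(4CR)$, inequality (8) gives

$$|\rho(P_{j,\theta})-H_j(\theta)|\le16CR^5\tau^2 .$$

Let $\zeta=\tau\theta_12^{-\ell}\gamma$. Choose $\tau$ of polynomial bit length so small that the preceding conditions hold, this error is at most $\zeta/100$, and $4CR^2\tau\le c/2$.

Since $|\int\Phi_G\,\mathrm d\nu|\le2CR^2$, a maximizer of $a_G$ satisfies the hypothesis of (6). By (11), there are an index $j$ and a sign $\sigma$ with

$$H_j(\sigma\theta_1)-H_j(0)\ge\zeta.\tag{13}$$

**Step 4: the reduction.** For a given rational $\theta$, the law $P_{j,\theta}$ is that of an explicit integer variable minus $U$. The oracle therefore computes $H_j(\theta)$ within $\zeta/50$. Try all pairs $(j,\sigma)$, and select one whose computed increment in (13) is at least $0.9\zeta$. Such a pair exists, and its true increment exceeds $\zeta/2$. By convexity, the sequence

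$$H_j(\sigma\theta_1i),\qquad i=0,1,\dots,1/\theta_1,$$

increases by at least $\zeta/2$ at every step.

Now submit the cost (12), using the cubic $S$ of Step 1 with sign $\sigma$. Its optimal value is within $\zeta/100$ of $H_j(\sigma\theta_1\min_xN(x))$. Compute it within $\zeta/100$ and compare it with the computed value of $H_j(\sigma\theta_1T)$ plus $\zeta/4$. This decides whether $\min_xN(x)\le T$.

If there is no $x$, bisection over $T$ counts the satisfying assignments of $\Gamma$, which proves #P-hardness. $\square$
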